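# The Sample Complexity of Learned Hierarchical Gaussian Kernels on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every target function, how much can be gained by learning a hierarchical Gaussian kernel. Inputs are uniform on $\{-1,1\}^d$, and we measure the least squares error of unclipped kernel expansions. Let $\sigma_M(f)$ be the Fourier energy of the target $f$ outside the best downward closed family of $M$ frequencies. For fixed $\varepsilon\in(0,1]$ and with high probability, the smallest error of an expansion over $n$ samples lies between $(\log n)^{-C(\varepsilon)}\sigma_{n^{1+\varepsilon}}(f)$ and $2\sigma_{n^{1-\varepsilon}}(f)$, uniformly in $d$ and $f$. The lower bound holds simultaneously for all depths, widths, weights and coefficients, and hence for every training algorithm. The same law, with arbitrary families of frequencies, holds for the class of all translation invariant kernels on the cube. In particular, SVMs with a learned kernel of depth two learn bounded decision trees of polynomial size from polynomially many samples. In contrast, no learned kernel in either class attains vanishing error from polynomially many samples on a single ReLU neuron with weights $\pm d^{-1/2}$.

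## 1 Introduction

A method with a fixed kernel cannot adapt its features to the data, and this is a common explanation for the gap between kernel methods and deep networks. Steinwart, Thomann and Schmid [1] asked whether the missing flexibility can be built into the kernel. They introduced hierarchical Gaussian kernels, which have layers and trainable weights, proved universality and consistency, and observed that training the weights improves prediction. However, the ordinary Gaussian kernel is also universal and consistent. These results therefore leave the motivating question open: which functions become learnable from few samples once the kernel is trained?

Later work obtained learning rates for depth one [2] and described the reproducing kernel Hilbert spaces (RKHSs) of iterated kernels [3]. There are also generalization bounds for learned kernels [4] and results on variable recovery by learned coordinate weights [5]. Much less is known about limitations. The standard separations between kernels and networks [6, 7, 8] fix the kernel or the features independently of the target. Many such results follow from the fact that $n$ sections of a fixed kernel span a space of dimension at most $n$, see [9, 10]. Lower bounds that allow a choice of the kernel appear in [11, 12], but they constrain the RKHS norm. Neither approach covers the training procedure of [1], which adjusts arbitrarily many weights to the data and in doing so produces expansions that need not solve any SVM problem.

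In this paper we answer the question for least squares regression with uniform inputs on the hypercube. We study the smallest error of an unclipped expansion $\sum_{i\le n}\alpha_i k(z_i,\cdot)$ over random inputs $z_i$. The kernel and the coefficients may both be chosen with full knowledge of the inputs and the target. We show that this error equals the best $n$-term Fourier approximation error over downward closed families, up to a factor $n^{\varepsilon}$ in the number of terms and a power of $\log n$ in the error. Kernels of depth two attain this bound. To our knowledge, this is the first such characterization for learned kernels that restricts neither the number of parameters, nor a norm, nor the algorithm.

The lower bound is the main contribution. It rests on the observation that a learned kernel can rescale the Fourier coefficients of $\sum_i\alpha_i\delta_{z_i}$ but cannot change their signs. A hierarchical Gaussian kernel, moreover, cannot favor an interaction over its sub-interactions. To exploit this we need an equivalence of $L_1$- and $L_2$-norms on spans of random characters. Such equivalences are classical for orthonormal systems [16, 17]. Here the characters are restricted to a set of frequencies dictated by the target, on which they can be almost linearly dependent, and most of the work goes into removing this degeneracy. The upper bounds adapt known arguments for least squares on downward closed sets [13, 14]. Such sets are also what the hierarchical kernel learning of Bach [15] selects, so our result links two methods that appeared to share only a name.

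Section 2 introduces the kernels, and Section 3 presents the characterization. Section 4 shows how to choose the weights from data, and Section 5 gives examples. The remaining proofs are in the appendix.

## 2 Hierarchical Gaussian Kernels

Let $X=\{-1,1\}^d$ carry the uniform distribution, and let $\|\cdot\|$ be the norm of $L_2(X)$. We write $xx'$ for the coordinatewise product and $|\alpha|$ for the Euclidean norm. A *frequency* is a set $S\subset[d]$. The characters $\chi_S(x)=\prod_{j\in S}x_j$ form an orthonormal basis, with coefficients $\hat f(S)$. For a family $\Gamma$ of frequencies, $f_\Gamma$ denotes the projection of $f$ onto $P_\Gamma:=\operatorname{span}\{\chi_S:S\in\Gamma\}$.

Following [1], a hierarchical Gaussian kernel of depth one has the form $\exp(-\sum_{j\in I}v_j^2(x_j-x'_j)^2)$ with $I\subset[d]$. One of depth $m>1$ has the form
$$k=\exp\Big(-2\sum_{i=1}^l w_i^2(1-k_i)\Big),$$
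where $k_1,\dots,k_l$ have depth $m-1$. The width parameter has been absorbed into the weights. Let $\mathcal H$ be the class of all these kernels, of all depths and architectures. Let $\mathcal T$ be the class of all translation invariant kernels on the group $X$, that is, of all kernels
$$k(x,x')=\sum_S\mu(S)\chi_S(x)\chi_S(x'),\qquad \mu\ge0 .$$

**Lemma 2.1.** *Every $k\in\mathcal H$ lies in $\mathcal T$, and its eigenvalues satisfy $\mu(T)\ge\mu(S)$ whenever $T\subset S$.*

**Proof of Lemma 2.1:** For $J\subset[d]$ let
$$\delta_J(x,x'):=\mathbf 1\{x_J=x'_J\}=2^{-|J|}\sum_{S\subset J}\chi_S(x)\chi_S(x').$$
Every kernel in the convex hull of the $\delta_J$ has the asserted property. This hull is compact, and it is closed under products since $\delta_J\delta_{J'}=\delta_{J\cup J'}$. It contains $e^{-v^2(x_j-x_j')^2}=e^{-4v^2}\delta_\emptyset+(1-e^{-4v^2})\delta_{\{j\}}$. With $k$ it also contains $e^{-t(1-k)}=\sum_{j\ge0}e^{-t}t^jk^j/j!$ for $t\ge0$. Hence it contains $\mathcal H$. ∎

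We treat both classes $\mathcal K\in\{\mathcal H,\mathcal T\}$ at once. Let $T\preceq S$ mean $T\subset S$ if $\mathcal K=\mathcal H$, and $T=S$ if $\mathcal K=\mathcal T$. In both cases $\mu$ is nonincreasing for $\preceq$. A family $\Delta$ is a *lower set* if $T\preceq S\in\Delta$ implies $T\in\Delta$. Thus the lower sets are the downward closed families for $\mathcal H$, and all families for $\mathcal T$.

**Definition 2.2.** Let $f:X\to\mathbb R$, let $M\ge1$ be real, and let $z_1,\dots,z_n$ be independent and uniform on $X$. We set
$$\sigma_M(f):=\min_{\Delta\text{ lower},\ |\Delta|\le M}\|f-f_\Delta\|^2,
\qquad
\mathcal E_n(f):=\inf_{k\in\mathcal K,\ \alpha\in\mathbb R^n}\Big\|f-\sum_{i=1}^n\alpha_ik(z_i,\cdot)\Big\|^2 .$$

The infimum is taken after the inputs have been drawn. If $f$ is the regression function, $\mathcal E_n(f)$ therefore bounds from below the excess least squares risk of every algorithm that returns such an expansion. This holds whatever loss, regularizer, data splitting or optimizer is used in training. An expansion $g=\sum_i\alpha_ik(z_i,\cdot)$ has Fourier coefficients
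$$\hat g(S)=\mu(S)\,u_\alpha(S),\qquad u_\alpha(S):=\sum_{i=1}^n\alpha_i\chi_S(z_i).\tag{1}$$

The following example shows that the dimension argument fails for $\mathcal E_n$. Let $f(x)=d^{-1/2}\sum_ja_jx_j$ with $a\in X$, and let $n=2$. Take the kernel of depth one with equal weights $v$ on $I=\{j:z_{1j}=a_j=-z_{2j}\}$. Then
$$k(z_1,x)-k(z_2,x)=4v^2\sum_{j\in I}a_jx_j+O(v^4).$$
After rescaling, two samples thus capture about a quarter of the energy of $f$. With a fixed kernel they capture at most $2/d$ of it, on average over $a$.

## 3 Mathematical Analysis

Our main result identifies $\mathcal E_n(f)$ for every target.

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$ there are $C$ and $n_0$, depending only on $\varepsilon$, with the following property. For $\mathcal K\in\{\mathcal H,\mathcal T\}$, all $d\ge1$, all $f:X\to\mathbb R$ and all $n\ge n_0$, we have*
$$(\log n)^{-C}\,\sigma_{n^{1+\varepsilon}}(f)\ \le\ \mathcal E_n(f)\ \le\ 2\,\sigma_{n^{1-\varepsilon}}(f)$$
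*with probability at least $1-n^{-\varepsilon/4}$.*

The next theorem removes the logarithmic factor at the price of a larger power of $n$.

**Theorem 3.2.** *For $\mathcal K\in\{\mathcal H,\mathcal T\}$, all $d,n,M\ge1$ and all $f:X\to\mathbb R$, we have*
$$\mathcal E_n(f)\ge10^{-5}\sigma_M(f)$$
*with probability at least $1-3\cdot10^6n^4/M$. The same holds for uniform inputs on the torus $(\mathbb R/2\pi\mathbb Z)^d$, the class of all continuous translation invariant kernels, and $f\in L_2$, where $\sigma_M(f)$ is the squared error of best $M$-term Fourier approximation.*

The first step of the proofs spreads the energy of $f$ downwards as evenly as possible. The construction is the lower sets algorithm of isotonic regression [18].

**Lemma 3.3.** *Let $\Gamma$ be a lower set with $\sigma:=\sigma_M(f_\Gamma)>0$. Then there are a family $\Omega\subset\Gamma$, a partition of $\Omega$ into levels, a function $\theta>0$ on $\Omega$, and a probability measure $\pi>0$ on $\Omega$, both constant on each level, such that the following holds for $h:=\hat f/\sqrt\theta$ and $\rho:=h^2\pi$.*

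1. *We have $\pi\le1/M$ and $\pi\le\theta/\sigma$ pointwise.*
2. *If $T\preceq U\preceq S$ and $T,S$ lie in one level, then $U$ lies in that level.*
3. *The measure $\rho$ is a probability measure. There are random frequencies $\mathbf S\sim\rho$ and $\mathbf T\sim\pi$ that always lie in a common level and satisfy $\mathbf T\preceq\mathbf S$.*

**Proof of Lemma 3.3:** Let $\Delta_0=\emptyset$. As long as $f_{\Gamma\setminus\Delta_{t-1}}\ne0$, choose a lower set $\Delta_t$ with $\Delta_{t-1}\subsetneq\Delta_t\subset\Gamma$ that maximizes
$$\theta_t:=\|f_{L_t}\|^2/|L_t|,\qquad L_t:=\Delta_t\setminus\Delta_{t-1}.$$
The $L_t$ are the levels, $\Omega$ is their union, and $\theta:=\theta_t$ on $L_t$. Maximality gives $\theta_1\ge\theta_2\ge\dots>0$. Assertion 2 holds because $\Delta_{t-1}$ and $\Delta_t$ are lower sets.

Since $\sigma>0$, there is a first index $t_0$ with $|\Delta_{t_0}|>M$. Put $\pi:=\min(\theta,\theta_{t_0})/Z$, where $Z$ is the normalizing constant. Then $Z\ge M\theta_{t_0}$ and $Z\ge\|f_{\Gamma\setminus\Delta_{t_0-1}}\|^2\ge\sigma$, which proves assertion 1.

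By definition, $\rho(L_t)=\pi(L_t)$. For $B\subset L_t$, let $B'$ consist of the elements of $L_t$ that lie below some element of $B$. Since $\Delta_{t-1}\cup B'$ is a lower set, maximality gives $\rho(B)\le\rho(B')\le\pi(B')$. The weighted form of Hall's marriage theorem now yields the required coupling on each level. ∎

In this setting, let $A\subset\Omega$ and let $\nu$ be a measure on $\Omega$. We call $(A,\nu)$ *$K$-admissible* if $\nu\le K\pi$ and
$$\sum_{S\in\Omega}\nu(S)\phi(S)\le\sum_{S\in A}\rho(S)\phi(S)\tag{2}$$
for every $\phi\ge0$ that is nondecreasing on each level. In particular, $\nu(\Omega)\le1$. By the coupling, $(\Omega,\pi)$ is $1$-admissible. The next lemma eliminates the kernel from the problem.

**Lemma 3.4.** *Let $(A,\nu)$ be $K$-admissible, and let $g=\sum_i\alpha_ik(z_i,\cdot)$ with $k\in\mathcal K$. Let $u:\Omega\to\mathbb R$ agree with $u_\alpha$ on $A\cup\operatorname{supp}\nu$. If $u=0$, then $\|f-g\|^2\ge\rho(A)\sigma$. Otherwise,*
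$$\frac{\|f-g\|}{\sqrt\sigma}\ \ge\ \frac{\|u\|_{L_1(\nu)}^2}{36K\,\|u\|_{L_2(\pi)}^2}-\frac{|\langle u,h\mathbf 1_A\rangle_\pi|}{\|u\|_{L_2(\pi)}}.\tag{3}$$

**Proof of Lemma 3.4:** We use only (1) and the fact that $\mu\ge0$ is nonincreasing. Adding a constant to $\mu$ and letting it tend to zero, we may assume $\mu>0$. Put $\tilde h:=\hat g/\sqrt\theta$ and $\delta:=\|\tilde h-h\|_{L_2(\pi)}$. Lemma 3.3 gives $\delta\le\|f-g\|/\sqrt\sigma$. If $u=0$, then $\tilde h=0$ on $A$, and so $\delta^2\ge\rho(A)$.

Otherwise, set
$$v:=\frac{u}{\|u\|_{L_2(\pi)}},\qquad \psi:=\frac{\sqrt\theta}{\mu\,\|u\|_{L_2(\pi)}},\qquad\phi:=\min(\psi,1),\qquad\beta:=|\langle v,h\mathbf 1_A\rangle_\pi|.$$
Since $\|v\|^2_{L_1(\nu)}\le K$, the right side of (3) is at most $1/36$, so we may assume $\delta\le1$. On $A\cup\operatorname{supp}\nu$ we have $v=\psi\tilde h$. Hence
$$\sum_A\pi\phi\tilde h^2\le\sum_A\pi v\tilde h\le\beta+\delta .$$
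The function $\phi$ is nondecreasing on each level. By (2) and the triangle inequality,
$$\Big(\sum\nu\phi\Big)^{1/2}\le\Big(\sum_A\pi\phi h^2\Big)^{1/2}\le\sqrt{\beta+\delta}+\delta\le2\sqrt{\beta+\delta}.$$
Distinguishing $\psi\le1$ from $\psi>1$, we see that $|v|\le\sqrt\phi\,(|\tilde h|+|v|)$ on $\operatorname{supp}\nu$. The Cauchy–Schwarz inequality and $\nu\le K\pi$ give
$$\|v\|_{L_1(\nu)}\le2\sqrt{\beta+\delta}\,\sqrt K\,\big(\|\tilde h\|_{L_2(\pi)}+1\big)\le6\sqrt{K(\beta+\delta)}.$$
This proves (3). ∎

**Proof of Theorem 3.2:** We may assume $\sigma_M(f)>0$. Apply Lemma 3.3 with $\Gamma$ the family of all frequencies, and put
$$Q:=\sum_S\pi(S)\chi_S,\qquad F:=\sum_S\pi(S)h(S)\chi_S.$$
Then $\|Q\|^2\le1/M$ and $\|F\|^2\le1/M$. Define
$$W:=\sum_iF(z_i)^2+\sum_{i\ne j}Q(z_iz_j)^2+{\sum}'Q(z_iz_jz_kz_l)^2,$$
where the last sum runs over the quadruples in which some index occurs exactly once. Every argument in these sums is uniform on $X$, so $\mathbb EW\le3n^4/M$. Hence $\sqrt W\le10^{-3}$ with the stated probability.

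On this event, let $\alpha\neq0$ and $u:=u_\alpha/|\alpha|$. Expanding the powers of $u$ and using the Cauchy–Schwarz inequality, we find
$$\|u\|^2_{L_2(\pi)}\ge0.999,\qquad\|u\|_{L_4(\pi)}^4\le3.001,\qquad|\langle u,h\rangle_\pi|\le0.001.$$
Here the quadruples omitted from $\sum'$ consist of two pairs, so they contribute at most $3$. Hölder's inequality gives $\|u\|_1^2/\|u\|_2^2\ge\|u\|_2^4/\|u\|_4^4\ge0.33$. For $(A,\nu)=(\Omega,\pi)$, the right side of (3) therefore exceeds $0.008$, which proves the claim. The case $\alpha=0$ is trivial.

On the torus, Bochner's theorem gives (1) with $\mu\ge0$ and $u_\alpha(\xi)=\sum_i\alpha_ie^{-\mathrm i\langle\xi,z_i\rangle}$. As levels we take the singletons in the support of $\hat f$, ordered by decreasing $\theta=|\hat f|^2$. We define $\pi$ as before, so that $\rho=|h|^2\pi=\pi$. To make $\mu$ positive on $\Omega$, we add a small multiple of $\theta$. The proof of Lemma 3.4 and the computation above then go through with complex conjugates, the arguments of $Q$ being $z_i-z_j$ and $z_i+z_j-z_k-z_l$. ∎

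For $M=n^{1+\varepsilon}$ this argument breaks down. The Gram matrix $(Q(z_iz_j))$ may then be singular or nearly singular, and huge coefficients can exploit its small eigenvalues. The following proposition, proved in the appendix, shows that this can be repaired by modifying the measures and the coefficients.

**Proposition 3.5.** *For every $\varepsilon\in(0,1]$ there are $C$ and $n_0$ with the following property. In the setting of Lemma 3.3, let $n\ge n_0$, $M=n^{1+\varepsilon}$ and $|\Gamma|\le n^5$. Then there is a nonrandom $K$-admissible pair $(A,\nu)$, with $K\le(\log n)^C$ and $\rho(A)\ge1/4$, for which the following holds with probability at least $1-n^{-\varepsilon/3}$. For every $\alpha\in\mathbb R^n$ there is an $\alpha'\in\mathbb R^n$ with $u_{\alpha'}=u_\alpha$ on $A\cup\operatorname{supp}\nu$ and*
$$\|u_{\alpha'}\|_{L_1(\nu)}\ge(\log n)^{-C}|\alpha'|,\qquad\|u_{\alpha'}\|_{L_2(\pi)}\le(\log n)^{C}|\alpha'|.$$

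**Proof of Theorem 3.1:** The upper bound is proved in the appendix. For the lower bound, let $M=n^{1+\varepsilon}$ and let $\Gamma$ attain $\sigma_{n^5}(f)$. Then
$$\sigma_M(f)\le\sigma_{n^5}(f)+\sigma_M(f_\Gamma).$$
By Theorem 3.2, the first term on the right is at most $10^5\mathcal E_n(f)$ with probability $1-O(1/n)$. It remains to treat $\sigma=\sigma_M(f_\Gamma)$, which we may assume to be positive.

Take $(A,\nu)$ from Proposition 3.5, and let $F:=\sum_{S\in A}\pi(S)h(S)\chi_S$. Since $\|F\|^2\le1/M$, we have $\sum_iF(z_i)^2\le n^{-\varepsilon/2}$ with probability at least $1-n^{-\varepsilon/2}$. On this event,
$$|\langle u_{\alpha'},h\mathbf 1_A\rangle_\pi|=\Big|\sum_i\alpha_i'F(z_i)\Big|\le n^{-\varepsilon/4}|\alpha'|\qquad\text{for all }\alpha'.$$
Given an expansion $g$, apply Lemma 3.4 with $u=u_{\alpha'}$. If $\alpha'=0$, then $\|f-g\|^2\ge\sigma/4$. Otherwise, we use $\|u\|_{L_2(\pi)}\ge\|u\|_{L_1(\nu)}/K$ to obtain
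$$\frac{\|f-g\|}{\sqrt\sigma}\ge\frac{(\log n)^{-5C}}{36}-(\log n)^{2C}n^{-\varepsilon/4}.$$
The second term is negligible for large $n$. All failure probabilities, including that of the upper bound, are $o(n^{-\varepsilon/4})$. Enlarging $C$ and $n_0$ finishes the proof. ∎

Both theorems concern the expansion itself, whereas [1] clips the final decision function. For $\mathcal T$ this restriction is necessary. Indeed, $k(x,x')=f(z_1xx')+b\,\mathbf 1\{x=x'\}$ is a kernel for large $b$, and $k(z_1,\cdot)$ equals $f$ except at one point. Whether the lower bounds for $\mathcal H$ survive clipping remains open, as does their extension to other input distributions.

## 4 Parameter Optimization

The upper bound of Theorem 3.1 uses knowledge of $f$. We now show that suitable weights can be found from data. Throughout this section, $\mathcal K=\mathcal H$.

Let $k_S(x,x'):=\exp(-|x_S-x'_S|^2)$. For a nonempty lower set $\Delta$ and $\omega>0$, define
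$$k_{\Delta,\omega}:=\exp\Big(-\omega\sum_{\emptyset\ne S\in\Delta}(1-k_S)-\omega^2(1-k_{[d]})\Big).$$
This kernel has depth two and $|\Delta|$ nodes in its first layer. The last node makes it universal. Given labels $y_1,\dots,y_n$, let $g_{\Delta,\omega}$ be the least squares SVM for this kernel with $\lambda=\omega^{3/2}$. That is, $g_{\Delta,\omega}$ minimizes $\lambda\|g\|_H^2+\|y-g\|_n^2$ over the RKHS $H$, where $\|\cdot\|_n$ is the empirical $L_2$-norm.

**Lemma 4.1.** *If $\|y-g\|_n$ has a unique minimizer $g_\Delta$ over $g\in P_\Delta$, then $g_{\Delta,\omega}\to g_\Delta$ as $\omega\to0$.*

Given $M$, the procedure has two steps.

1. Choose a nonempty lower set $\hat\Delta$ with $|\hat\Delta|\le M$ that minimizes $\min_{g\in P_{\hat\Delta}}\|y-g\|_n$.
2. Return the SVM $g_{\hat\Delta,\omega}$ for a small $\omega$.

The first step is an exhaustive search, and we make no claim about running time. Since $g_{\hat\Delta}$ is computable from the data, $\omega$ can be decreased until the SVM is within any prescribed distance of its limit.

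**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $y_i=f(z_i)+\xi_i$, where, given the inputs, the $\xi_i$ are independent and satisfy $\mathbb Ee^{t\xi_i}\le e^{t^2\varsigma^2/2}$ for all $t\in\mathbb R$. Let $n\ge3$, $\tau\ge1$ and $1\le M\le c\,n\,(\log n\,\log(d+1))^{-4}$. Then, with probability at least $1-1/\tau-1/n$,*
$$\lim_{\omega\to0}\|g_{\hat\Delta,\omega}-f\|^2\le C\tau\Big(\sigma_M(f)+\varsigma^2\,\frac{M\log(2Md)}n\Big).$$

For noiseless labels, this procedure therefore comes within a power of $\log n$ of $\mathcal E_n(f)$ using $n^{1+\varepsilon}$ samples, up to logarithmic factors in $n$ and $d$. With noise, our lower bounds do not reflect the variance term, but they still characterize polynomial learnability.

**Corollary 4.3.** *Let $f_d:\{-1,1\}^d\to\mathbb R$ for $d\ge1$, and fix a noise level $\varsigma$. The following are equivalent.*

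1. *For every $\delta>0$ there is a polynomially bounded $n(d)$ such that $\mathcal E_{n(d)}(f_d)\le\delta$ with probability at least $1/2$.*
2. *For every $\delta>0$ there is a polynomially bounded $M(d)$ with $\sigma_{M(d)}(f_d)\le\delta$.*
3. *For every $\delta>0$, the depth-two procedure with suitable polynomially bounded $M(d)$ and $n(d)$ has squared error at most $\delta$ with probability at least $1/2$.*

**Proof of Corollary 4.3:** Theorem 3.2 with $M=10^7n^4$ shows that 1 implies 2. Theorem 4.2 shows that 2 implies 3. The representer theorem shows that 3 implies 1. ∎

## 5 Examples

**Decision trees.** Let $f$ be computed by a decision tree with $s$ leaves and values in $[-1,1]$. Setting all leaves of depth greater than $D$ to zero causes a squared error of at most $s2^{-D}$. The resulting spectrum lies in a downward closed family of size at most $s2^D$. Hence $\sigma_M(f)\le2s^2/M$, and depth two learns such trees from a number of samples polynomial in $s$ and $\log d$. This includes the parities of $q=\lfloor\log_2d\rfloor$ variables. On this class, every fixed kernel needs $\frac12\binom dq=d^{\Omega(\log d)}$ samples to guarantee expected error $1/2$, see [10].

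**The largest possible gain.** A downward closed family of size $n^5$ contains only sets of size at most $5\log_2n$. For $\mathcal K=\mathcal H$, Theorem 3.2 thus gives
$$\mathcal E_n(f)\ge10^{-5}\sum_{|S|>5\log_2n}\hat f(S)^2$$
with probability $1-O(1/n)$. Least squares regression on polynomials of degree $5\log_2n$ uses a fixed kernel. By the proof of the upper bound in Theorem 3.1, its error is at most twice this sum with high probability, given $(d+1)^{O(\log n)}$ noiseless samples. The gain from learning a hierarchical Gaussian kernel is therefore at most quasi-polynomial, and the previous example attains it.

**A single neuron.** Let $f_d(x)=\varphi(\langle a,x\rangle)$, where $a\in\{\pm d^{-1/2}\}^d$ and $\varphi$ is continuous with polynomial growth. The $\binom dj$ Fourier coefficients of degree $j$ have equal modulus. Their total energy tends to $c_j^2$, where $c_j$ is the $j$-th normalized Hermite coefficient of $\varphi$, and $\|f_d\|^2\to\sum_jc_j^2$. This follows from the central limit theorem and the convergence of Krawtchouk to Hermite polynomials. For both classes and every noninteger $t>0$, we conclude that
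$$\sigma_{d^t}(f_d)\to\sum_{j>t}c_j^2\qquad(d\to\infty).$$
For the ReLU, $c_j^2\asymp j^{-5/2}$ for even $j\ge2$, and $c_j=0$ for odd $j\ge3$. Fix $t\ge1$ and let $n=\lceil d^t\rceil$. Theorems 3.1 and 3.2 give absolute constants $c,C>0$ such that
$$c\,t^{-3/2}\le\mathcal E_n(f_d)\le C\,t^{-3/2}$$
with probability tending to one. So no polynomial sample size yields vanishing error, however the kernel is trained.

If $\varphi$ is a polynomial of degree $q\ge1$, Theorem 3.1 locates the threshold. For fixed $\varepsilon\in(0,1)$ and with probability tending to one, $\mathcal E_n(f_d)=0$ for $n\ge d^{q+\varepsilon}$, while $\mathcal E_n(f_d)\ge(\log d)^{-O(1)}$ for $n\le d^{q-\varepsilon}$. This is the exponent found in [8] for fixed rotation invariant kernels on the sphere.

**Small networks.** Let $f(x)=\cos(\frac\pi4\sum_jx_j)+\sin(\frac\pi4\sum_jx_j)$. As a function of $\sum_jx_j$, it is computed on $X$ by one hidden layer of $O(d)$ ReLUs. Since $e^{\mathrm i\pi x_j/4}=(1+\mathrm ix_j)/\sqrt2$, all its Fourier coefficients equal $\pm2^{-d/2}$, and so $\sigma_M(f)\ge1-M2^{-d}$. For both classes, and with probability tending to one, $\mathcal E_n(f)$ is therefore bounded below by a constant when $n=o(2^{d/4})$. It is bounded below by $d^{-C(\varepsilon)}$ when $n\le2^{(1-\varepsilon)d}$.

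On the torus, consider the composition $f(x)=\cos(\sum_j\cos x_j)$. The Bessel expansion of $e^{\mathrm i\cos t}$ gives $|\hat f|^2\le J_0(1)^{2d}\le0.6^d$ and $\|f\|^2=(1+J_0(2)^d)/2\ge1/2$. By Theorem 3.2, every learned translation invariant kernel needs exponentially many samples to reach a small constant error.

## A Appendix

We use two published results. The first is the restricted isometry property of bounded orthonormal systems, see [19] and [20, Theorem 12.31]. Families with fewer than $N$ frequencies can be padded by means of dummy variables.

**Theorem A.1.** *There is an absolute $c>0$ with the following property. Let $N\ge3$, $|\Gamma|\le N$ and $1\le s\le cn/\log^4N$. With probability at least $1-1/N$, every $F\in P_\Gamma$ with at most $s$ nonzero coefficients satisfies $\frac12\|F\|^2\le\|F\|_n^2\le2\|F\|^2$.*

The second is a form of Rudelson's inequality, see [21, Theorem 5.48].

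**Theorem A.2.** *Let $\zeta_1,\dots,\zeta_n$, $n\ge2$, be bounded i.i.d. vectors in a finite-dimensional Hilbert space. Then, with an absolute $C$,*
$$\mathbb E\Big\|\sum_i\zeta_i\otimes\zeta_i\Big\|\le2n\,\|\mathbb E\,\zeta_1\otimes\zeta_1\|+C\log n\ \mathbb E\max_i\|\zeta_i\|^2.$$

**Lemma A.3.** *Let $R:X\to\mathbb R$ and $n\ge2$. Let $\mathbf R$ be the matrix with zero diagonal and off-diagonal entries $R(z_iz_j)$. Then its operator norm satisfies, with an absolute $C$,*
$$\mathbb E\|\mathbf R\|^2\le C\log^2n\,\big(n^2\|\hat R\|_\infty^2+n\|R\|^2+\|R\|_\infty^2\big).$$

**Proof of Lemma A.3:** Let $\Pi_I$ be the coordinate projection onto a uniformly random $I\subset[n]$. Then $\mathbf R=4\,\mathbb E_I\,\Pi_I\mathbf R\Pi_{I^c}$. Hence $\mathbb E\|\mathbf R\|^2\le16\,\mathbb E\|Y\|^2$, where $Y_{ij}=R(z_iz'_j)$ and $z'$ is an independent copy of the sample.

Given $z'$, the rows of $Y$ are i.i.d. Their second moment matrix $\Sigma$ is the Gram matrix of the functions $\zeta_j=R(\cdot\,z_j')\in L_2(X)$, so $\|\Sigma\|=\|\sum_j\zeta_j\otimes\zeta_j\|$. The eigenvalues of $\mathbb E\,\zeta_1\otimes\zeta_1$ are $\hat R(S)^2$. Theorem A.2 therefore gives
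$$\mathbb E\|\Sigma\|\le2n\|\hat R\|_\infty^2+C\log n\,\|R\|^2.$$
The squared norm of a row of $Y$ is a sum of $n$ independent variables in $[0,\|R\|_\infty^2]$ with mean $\|R\|^2$. By the exponential moment bound, the expected maximum over the rows is at most $2n\|R\|^2+\|R\|_\infty^2\log n$. Now apply Theorem A.2 to the rows of $Y$, conditionally on $z'$. ∎

**Proof of Proposition 3.5:** Constants may depend on $\varepsilon$, and $n$ is large. Set
$$r:=\lceil6/\varepsilon\rceil,\qquad\ell:=\lceil5\log_2n\rceil,\qquad m:=\lceil2^{r+2}(r+1)\log n\rceil,$$
$$K:=(\ell+1)^r,\qquad q:=(m\ell+1)^r,\qquad\eta:=\frac1{8q^2K}.$$
Thus $K$ and $1/\eta$ are bounded by powers of $\log n$. If $\mathcal K=\mathcal H$, every $S\in\Gamma$ has $|S|\le\ell$, because $2^{|S|}\le|\Gamma|$.

We identify frequencies with vectors in $\mathbb F_2^d$. A *cell* is a family
$$B=\{S:\chi_S(a_i)=b_i\text{ for }i=1,\dots,j\},\qquad j\le r,\quad a_i\in X,\quad b_i\in\{-1,1\}.$$
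It is a *sample cell* if the $a_i$ are sample points with distinct indices.

*Step 1: a coupling that respects cells.* Given $(\mathbf S,\mathbf T)$ from Lemma 3.3, choose $\mathbf U$ uniformly among the sets $U$ with $\mathbf T\subset U\subset\mathbf S$ and $|U\setminus\mathbf T|\le r$. For $A\subset\Omega$, put $\nu_A(\cdot):=\mathbb P(\mathbf S\in A,\mathbf U\in\cdot)$. We claim that
$$\nu_A\le K\pi\qquad\text{and}\qquad\nu_A(B)\ge\rho(A\cap B)/K\quad\text{for every cell }B.\tag{4}$$

For $\mathcal K=\mathcal T$ this is clear, since $\mathbf U=\mathbf S=\mathbf T$. Let $\mathcal K=\mathcal H$. The frequency $\mathbf U$ lies in the level of $\mathbf T$, and each value of $\mathbf U$ arises from at most $K$ values of $\mathbf T$. This gives the first bound.

A cell is a fiber of a linear map into $\mathbb F_2^j$ with $j\le r$. The image of $\mathbf S\setminus\mathbf T$ lies in the span of the images of its singletons, so it is a sum of at most $r$ of them. Thus, if $\mathbf S\in B$, at least one of the at most $K$ candidates for $\mathbf U$ lies in $B$. This gives the second bound.

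Since $\mathbf U\preceq\mathbf S$ within a common level, $(A,\nu)$ is $K$-admissible whenever $\nu\le\nu_A$.

*Step 2: removing light cells.* We construct $A$ with $\rho(A)\ge1/4$ and $\nu\le\nu_A$ such that, with probability $1-O(1/n)$,
$$\nu(B)\ge\eta\quad\text{for every sample cell }B\text{ that meets }A\cup\operatorname{supp}\nu.\tag{5}$$
For $S\in\Omega$, let $V_S$ be the linear span of $\{T:T\preceq S\}$. It has dimension at most $\ell$, and every sum of such spaces is a lower set.

Suppose first that some sum $V$ of at most $m$ of these spaces, possibly the empty sum, has $\rho(V)\ge1/2$. We use a deletion argument similar to one from code sparsification [22]. Given a measure on $V$ and a threshold $t$, repeatedly set the measure to zero on a cell whose current mass lies in $(0,t)$.

Indicators of cells are polynomials of degree at most $r$ over $\mathbb F_2$, and these polynomials form a space of dimension at most $q$ on $V$. Each deletion lowers the dimension of the space of their restrictions to the current support. The process therefore stops after at most $q$ steps and removes mass at most $qt$. Afterwards, every cell has mass zero or at least $t$.

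Apply this to $\rho\mathbf 1_V$ with $t=1/(4q)$, and let $A$ be the remaining support. Then $\rho(A)\ge1/4$. By (4), every cell meeting $A$ has $\nu_A$-mass at least $1/(4qK)$. Since $V$ is a lower set, $\nu_A$ is supported on $V$. Apply the process to $\nu_A$ with $t=\eta$, and call the result $\nu$. This removes mass at most $1/(8qK)$, so every cell meeting $A$ keeps positive mass. Hence (5) holds, even for all cells.

Suppose now that there is no such $V$. Take $A=\Omega$ and $\nu=\nu_\Omega$. Fix the indices and signs of a sample cell $B$, and draw $S_1,\dots,S_m$ from $\rho$, independently of each other and of the sample.

Condition on $S_1,\dots,S_{j-1}$ and on the values of their characters at the points defining $B$. With probability at least $1/2$, the frequency $S_j$ lies outside the span of its predecessors. In that case the values of $\chi_{S_j}$ at these points are independent uniform signs. So $S_j\in B$ with conditional probability at least $2^{-r-1}$, and
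$$\mathbb E(1-\rho(B))^m=\mathbb P(S_1,\dots,S_m\notin B)\le(1-2^{-r-1})^m\le(1-2^{-r-2})^{2m}.$$
Markov's inequality gives
$$\mathbb P\big(\rho(B)<2^{-r-2}\big)\le(1-2^{-r-2})^m\le n^{-r-1}.$$
There are at most $(3n)^r$ choices of indices and signs. Since $2^{-r-2}/K\ge\eta$, a union bound and (4) prove (5).

*Step 3: choosing $\alpha'$.* Let $Q:=\sum_S\nu(S)\chi_S$ and $G:=(Q(z_iz_j))_{i,j}$, so that $\|u_\alpha\|_{L_2(\nu)}^2=\alpha^\top G\alpha$. With $p:=K/M$, we have $\nu\le p$ pointwise and $\|Q\|^2\le p$.

Put $\tau:=n^{-\varepsilon/4}$, and join indices $i\ne j$ by an edge if $|Q(z_iz_j)|>\tau$. Each edge is present with probability at most $p/\tau^2=Kn^{-1-\varepsilon/2}$. The products $z_iz_j$ along the edges of a tree are independent. Counting trees on $r+1$ vertices, we see that some component has more than $r$ vertices with probability at most
$$O\big(n^{r+1}(Kn^{-1-\varepsilon/2})^r\big)=O(1/n).$$

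Let $R:=Q\,\mathbf 1\{|Q|\le\tau\}$. Then $\|\hat R\|_\infty\le p+\|Q\|^2/\tau\le2p/\tau$. Lemma A.3 yields $\mathbb E\|\mathbf R\|^2=O(n^{-\varepsilon/2}\log^2n)$. Hence $\|\mathbf R\|\le n^{-\varepsilon/16}$ outside an event of probability $O(n^{-3\varepsilon/8}\log^2n)$.

From now on we assume this bound, the bound on the components, and (5). Let $G_0$ be the block diagonal part of $G$ with respect to the components. Then $G-G_0$ equals $\mathbf R$ minus its own block diagonal part, so $\|G-G_0\|\le2n^{-\varepsilon/16}$.

For a component $I$, consider the set of sign patterns
$$\mathcal B_I:=\{(\chi_S(z_i))_{i\in I}:S\in A\cup\operatorname{supp}\nu\}.$$
Let $\alpha'_I$ be the orthogonal projection of $\alpha_I$ onto the real span of $\mathcal B_I$. Then $u_{\alpha'}=u_\alpha$ on $A\cup\operatorname{supp}\nu$.

Each pattern in $\mathcal B_I$ defines a sample cell, which has $\nu$-mass at least $\eta$ by (5). The block of $G_0$ belonging to $I$ therefore dominates $\eta\sum_{b\in\mathcal B_I}bb^\top$. Since $|I|\le r$, only finitely many matrices $\sum_bbb^\top$ can occur, so their nonzero eigenvalues are at least some $c_r>0$. With $\kappa^2:=c_r\eta/2$, we obtain
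$$\|u_{\alpha'}\|_{L_2(\nu)}^2\ge(c_r\eta-2n^{-\varepsilon/16})|\alpha'|^2\ge\kappa^2|\alpha'|^2.\tag{6}$$

*Step 4: from $L_2$ to $L_1$.* This step follows the known link between restricted isometries and norm equivalences, cf. [23]. Apply Theorem A.1 with $N=n^5$ and $s\asymp n/\log^4n$. For $F\in P_\Gamma$, sort the coefficients by modulus and split them into blocks of length $s$. The $\ell_2$-norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$-norm of the preceding block. Hence, with probability at least $1-n^{-5}$,
$$\Big(\sum_iF(z_i)^2\Big)^{1/2}\le\sqrt{2n}\,\|\hat F\|_{\ell_2}+C_1\log^2n\,\|\hat F\|_{\ell_1}\qquad\text{for all }F\in P_\Gamma .$$

By homogeneity we may assume $|\alpha'|=1$. Write $u=u_{\alpha'}$ and let $\varpi\in\{\pi,\nu\}$. The function $F$ with $\hat F=\varpi u$ satisfies $\sum_i\alpha_i'F(z_i)=\|u\|_{L_2(\varpi)}^2$. Since $\varpi\le p$, it follows that
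$$\|u\|^2_{L_2(\varpi)}\le\sqrt{2np}\,\|u\|_{L_2(\varpi)}+C_1\log^2n\,\|u\|_{L_1(\varpi)},$$
where $np=Kn^{-\varepsilon}$. For $\varpi=\pi$, this gives $\|u\|_{L_2(\pi)}\le1+C_1\log^2n$. For $\varpi=\nu$, we use (6) and $\sqrt{2np}\le\kappa/2$ to get
$$\|u\|_{L_1(\nu)}\ge\frac{\kappa^2}{2C_1\log^2n}.$$
These are the asserted bounds. The failure probabilities add up to less than $n^{-\varepsilon/3}$ for large $n$. ∎

**Proof of Lemma 4.1:** The kernel $k_S$ has positive eigenvalues exactly at the subsets of $S$, and
$$k_{\Delta,\omega}=1-\omega\sum_{\emptyset\ne S\in\Delta}(1-k_S)+O(\omega^2).$$
For small $\omega$, its eigenvalues are therefore at least a positive multiple of $\omega$ on $\Delta$, and they are $O(\omega^2)$ outside $\Delta$. In the penalty $\sum_S\lambda\hat g(S)^2/\mu(S)$, the weights $\lambda/\mu(S)$ thus tend to zero on $\Delta$ and to infinity outside $\Delta$.

Comparing the objective at $g_{\Delta,\omega}$ and at $g_\Delta$, we see that the coefficients of $g_{\Delta,\omega}$ outside $\Delta$ tend to zero and that $\limsup\|y-g_{\Delta,\omega}\|_n\le\|y-g_\Delta\|_n$. Since $\|y-\cdot\|_n^2$ is a strictly convex quadratic function on $P_\Delta$, the claim follows. ∎

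**Proof of the upper bound in Theorem 3.1:** Let $\Delta$ be a nonempty lower set attaining $\sigma:=\sigma_{n^{1-\varepsilon}}(f)$, and let $y_i=f(z_i)$. By Theorem A.1 with $N=n$, the empirical Gram matrix of $(\chi_S)_{S\in\Delta}$ has all eigenvalues at least $1/2$, with probability at least $1-1/n$. On this event, the normal equations give
$$\|g_\Delta-f\|^2\le\sigma+4\sum_{S\in\Delta}\langle f-f_\Delta,\chi_S\rangle_n^2.$$
Each inner product has mean zero and variance $\sigma/n$. By Markov's inequality, the right side is at most $2\sigma$ with probability at least $1-4n^{-\varepsilon}$.

For $\mathcal K=\mathcal H$, Lemma 4.1 shows that $g_\Delta$ is a limit of expansions. For $\mathcal K=\mathcal T$, the sections of the kernel $\sum_{S\in\Delta}\chi_S(x)\chi_S(x')$ at the sample points span $P_\Delta$, since the Gram matrix is invertible. ∎

**Proof of Theorem 4.2:** Every lower set of size at most $M\le n$ consists of sets of size at most $\log_2n$. Apply Theorem A.1 to the family of all such sets, with $N=\lceil(d+1)^{\log_2n}\rceil$ and $s=2M$. On an event $\mathcal A$ of probability at least $1-1/n$, all the least squares solutions involved are then unique. By Lemma 4.1, it suffices to bound the error of $g_{\hat\Delta}$ on $\mathcal A$.

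Let $\Delta$ be a nonempty lower set attaining $\sigma_M(f)$, and put $v:=g_{\hat\Delta}-f_\Delta$. The choice of $\hat\Delta$ gives $\|v\|_n^2\le2\langle y-f_\Delta,v\rangle_n$. On $\mathcal A$, therefore,
$$\|v\|^2\le2\|v\|_n^2\le16\|f-f_\Delta\|_n^2+16\max_{\Delta'}\|\Pi_{\Delta'}\xi\|_n^2.$$
Here $\Delta'$ runs over the nonempty lower sets of size at most $M$, and $\Pi_{\Delta'}$ projects $\mathbb R^n$ onto the space of sample values of $P_{\Delta\cup\Delta'}$.

There are at most $(Md+1)^M$ such sets, because each nonempty member arises from a smaller member by adding one coordinate. Each of the corresponding subspaces has dimension at most $2M$, so its unit sphere has a $1/2$-net with at most $5^{2M}$ points. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\max_{\Delta'}\|\Pi_{\Delta'}\xi\|_n^2\le C\varsigma^2M\log(2Md)/n.$$
Finally, $\mathbb E\|f-f_\Delta\|_n^2=\sigma_M(f)$ and $\|g_{\hat\Delta}-f\|^2\le2\sigma_M(f)+2\|v\|^2$. Markov's inequality completes the proof. ∎
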